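\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\cX}{\mathcal X}
\newcommand{\sA}{\mathscr A}
\newcommand{\sB}{\mathscr B}
\newcommand{\sC}{\mathscr C}
\newcommand{\sD}{\mathscr D}
\newcommand{\sK}{\mathscr K}
\newcommand{\sL}{\mathscr L}
\newcommand{\sR}{\mathscr R}
\newcommand{\wt}{\widetilde}
\newcommand{\e}{\varepsilon}
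\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Av}{\mathrm{Av}_t^{\e}}

\begin{document}
\title{\bf Equilibrium controls in time inconsistent mean-field stochastic linear
quadratic problems with random coefficients: characterizations and exceptional times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time inconsistent linear quadratic problems for conditional mean-field stochastic
differential equations are studied with bounded random coefficients in a Brownian
filtration. For deterministic coefficients, T.~Wang characterized open-loop
equilibrium controls by a first-order and a second-order condition. We extend both
conditions and prove that together they are equivalent to the equilibrium inequality
at almost every initial time. An explicit third condition gives the characterization
at every time. If the coefficients are $\alpha$-H\"older with respect to the noise,
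in a conditional mean square sense, the third condition can fail only on a set of
times of zero $(1-\alpha)$-dimensional Hausdorff measure. For $\alpha=1$ this set is
empty, so Wang's theorem extends to such random coefficients. For $0<\alpha<1$, the
condition can fail throughout any prescribed set of that kind. For $\alpha=1$ we also
characterize closed-loop representations, prove uniqueness under additional
boundedness and invertibility conditions, and prove existence and uniqueness for
standard positive weights and small time inconsistent terms.
\end{abstract}

\section{Introduction}

Let $W$ be a one-dimensional Brownian motion on a complete probability space
$(\Omega,\cF,\mathbb P)$, let $\F=\{\cF_t\}_{t\ge0}$ be its augmented filtration, and
put $\E_t=\E[\,\cdot\,|\cF_t]$. For $t\in[0,T)$ and a square integrable
$\cF_t$-measurable $\xi$, consider on $[t,T]$ the conditional mean-field stochastic
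differential equation (SDE)
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=[AX+\wt A\E_tX+Bu+\wt B\E_tu+b]ds\\
&\quad+[CX+\wt C\E_tX+Du+\wt D\E_tu+\sigma]dW,\\
X(t)&=\xi,
\end{aligned}\right.
\end{equation}
with state in $\R^n$ and control in $\R^m$. The cost is
\begin{equation}\label{cost}
\begin{aligned}
J(u;t,\xi)=\frac12\E_t\Big\{&\int_t^T\big[\la QX,X\ra+\la\wt Q\E_tX,\E_tX\ra
+\la Ru,u\ra+\la\wt R\E_tu,\E_tu\ra\big]ds\\
&+\la GX(T),X(T)\ra+\la\wt G\E_tX(T),\E_tX(T)\ra\Big\}
+\la\gamma_1\xi+\gamma_2,\E_tX(T)\ra .
\end{aligned}
\end{equation}
A control that minimizes \eqref{cost} at one time need not do so later. One therefore
looks for an \emph{open-loop equilibrium control}: at every time $t$, a spike
perturbation on $[t,t+\e)$ should bring no gain of order $\e$.

This notion is due to Hu, Jin and Zhou \cite{HJZ12}. In \cite{HJZ17} they
characterized it when the state equation has no mean-field terms and $A$ is
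deterministic. Yong \cite{Yong} treated mean-field dynamics by closed-loop
equilibria. The starting point of the present paper is Wang's theorem
\cite[Theorem 3.1]{Wang}: when all matrix coefficients in
\eqref{state}--\eqref{cost} are deterministic, a control is an open-loop equilibrium
if and only if it satisfies two pointwise conditions. Closed-loop representations and
uniqueness are derived there from this result. See \cite{NZK} for discrete time, and
\cite{DH} for a maximum principle with nonlinear mean-field dynamics. A random $A$ was
allowed in \cite{WW,WangMV} for the scalar wealth equation of mean-variance
selection, which has no mean-field terms. Mean-field dynamics with random
coefficients appear in \cite{XX,Op}, where optimal controls are sought. We know of no
characterization of open-loop equilibria for \eqref{state}--\eqref{cost} with general
random coefficients.

The difficulty lies in the martingale part $Z^t(s)$ of the adjoint process for the
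initial time $t$. The first-order condition uses its value on the diagonal $s=t$,
although $Z^t$ is defined only for almost every $s$. In \cite{HJZ17}, $Z^t$ does not
depend on $t$. In \cite[Lemma 3.4]{Wang}, the dependence on $t$ is removed by moving
deterministic coefficients through $\E_t$. Hamaguchi \cite{Ham} constructs the
diagonal when $t\mapsto Z^t$ is continuously differentiable, which conditional
expectations generally prevent. We instead write $Z^t$ through a kernel that does not
depend on $t$, and bound the dependence on $t$ of the remaining terms by a single
finite random measure.

For bounded random coefficients, in any dimensions $n,m$ and with no sign condition on
the weights, we obtain the following.

\smallskip
$\bullet$ The first-order and second-order conditions together are equivalent to the
equilibrium inequality at almost every time. They and one further condition
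characterize open-loop equilibrium controls (Theorem \ref{main}(i),(ii)). The further
condition cannot be dropped, even in the model of \cite{HJZ17} with only $A$ made
random (Example \ref{exA}).

\smallskip
$\bullet$ Suppose the coefficients are $\alpha$-H\"older with respect to the noise, in
the sense of (H2)$_\alpha$ below. Then the two pointwise conditions give the
equilibrium inequality outside a set of zero $(1-\alpha)$-dimensional Hausdorff
measure (Theorem \ref{main}(iii)). For $\alpha=1$ there is no exceptional time. Thus
Wang's characterization holds, for instance, for bounded Lipschitz functionals of the
path of a diffusion with Lipschitz coefficients.

\smallskip
$\bullet$ For $0<\alpha<1$ this is sharp. Every set of zero $(1-\alpha)$-dimensional
Hausdorff measure consists of exceptional times for some uniformly convex scalar
problem satisfying (H2)$_\alpha$ (Theorem \ref{sharp}).

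\smallskip
Section 2 contains the hypotheses and definitions. Section 3 proves these results and
characterizes closed-loop representations. Section 4 applies them to uniqueness and
existence under additional assumptions, and Section 5 collects some final comments.

\section{Preliminaries}

We write $L^l_\F$ for the progressively measurable processes with
$\E\int_0^T|f|^lds<\infty$, and $L^{2,1}_\F$ for those with
$\E(\int_0^T|f|ds)^2<\infty$. For a function of time, $\|h\|_s$ is its norm in
$L^2(s,T)$. The $\beta$-dimensional Hausdorff measure is $\cH^\beta$; in particular
$\cH^0$ is counting measure. We put
\[
\Av f=\frac1\e\,\E_t\int_t^{t+\e}f(s)ds ,
\]
and, as in \cite{Wang},
\[
\sA=A+\wt A,\quad \sB=B+\wt B,\quad \sC=C+\wt C,\quad \sD=D+\wt D,\quad \sR=R+\wt R .
\]
The following hypothesis is in force throughout.

\medskip\noindent{\bf(H1)} The processes $A,B,C,D,Q,R$ and
$\wt A,\wt B,\wt C,\wt D,\wt Q,\wt R$ are bounded and progressively measurable. The
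matrices $G,\wt G$ are bounded and $\cF_T$-measurable, and $Q,\wt Q,R,\wt R,G,\wt G$
are symmetric. Moreover $\gamma_1\in\R^{n\times n}$, $\gamma_2\in\R^n$,
$b\in L^{2,1}_\F$ and $\sigma\in L^2_\F$.

\medskip
Given $x\in\R^n$ and $u\in L^2_\F$, let $\cX$ solve
\begin{equation}\label{diag}
d\cX=[\sA\cX+\sB u+b]ds+[\sC\cX+\sD u+\sigma]dW,\qquad \cX(0)=x .
\end{equation}
The next two definitions are those of \cite{Wang}, except that $\Theta$ may now be
random.

\begin{definition}\label{def1}
A control $u\in L^2_\F$ is \emph{in equilibrium at time} $t\in[0,T)$ if, for each
square integrable $\cF_t$-measurable $v$,
\begin{equation}\label{eq}
\liminf_{\e\downarrow0}
\frac{J(u+v1_{[t,t+\e)};t,\cX(t))-J(u;t,\cX(t))}{\e}\ge0\qquad\text{a.s.}
\end{equation}
It is an \emph{open-loop equilibrium control} for $x$ if this holds at every
$t\in[0,T)$.
\end{definition}

Since the quotients are defined up to null sets, $\e$ always tends to zero through the
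rationals. For versions continuous in $\e$, this gives the ordinary lower limit.

\begin{definition}\label{def2}
A progressively measurable $\R^{m\times n}$-valued process $\Theta$ is
\emph{admissible} if $\|\Theta\|_0$ is a bounded random variable. For such $\Theta$
and $\varphi\in L^2_\F$, the pair $(\Theta,\varphi)$ is a \emph{closed-loop
representation} if $u=\Theta\cX+\varphi$ is an open-loop equilibrium control for every
$x\in\R^n$.
\end{definition}

Our regularity hypothesis measures the effect of forgetting the noise on one time
interval. This idea comes from the decoupling method of Geiss and Ylinen \cite{GY}.
For $t<\tau\le T$ let
\[
\cG_{t,\tau}=\cF_t\vee\sigma\{W(s)-W(\tau):s\ge\tau\}.
\]

\noindent{\bf(H2)$_\alpha$} Here $0<\alpha\le1$. For each $t\in[0,T)$ there is a finite
$\cF_t$-measurable $L_t$ such that, for each $\tau\in(t,T]$, the inequality
\[
\E_t\big|\xi-\E[\xi|\cG_{t,\tau}]\big|^2\le L_t(\tau-t)^\alpha\qquad\text{a.s.}
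\]
holds for $\xi=G$ and, for a.e.\ $s\in[t,T]$, for the values at $s$ of
$A,C,D,Q,\wt A,\wt B,\wt C,\wt D,\wt R$.

\begin{remark}\label{examples}
No continuity in time is required, and nothing is asked of
$B,R,\wt Q,\wt G,b,\sigma$. Since conditional expectation is the best mean square
approximation, it suffices to check the bound with any $\cG_{t,\tau}$-measurable
approximation of $\xi$. Here are three examples.

(a) Deterministic coefficients satisfy (H2)$_1$ with $L_t=0$.

(b) Let $U$ solve an SDE whose coefficients are deterministic, uniformly Lipschitz and
of linear growth. Let $U'$ equal $U$ up to $t$, stay constant on $[t,\tau]$, and solve
the same SDE afterwards. Then $U'$ is $\cG_{t,\tau}$-measurable and
$\E_t\sup|U-U'|^2\le K(1+|U(t)|^2)(\tau-t)$. By Jensen's inequality, (H2)$_\alpha$
holds for bounded coefficients $F(s,U(\cdot\wedge s))$ that are $\alpha$-H\"older in
the supremum norm, uniformly in $s$.

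(c) Consider the Riemann--Liouville process of Hurst index $\alpha/2$,
\begin{equation}\label{RL}
V(s)=\int_0^s(s-r)^{(\alpha-1)/2}dW(r).
\end{equation}
The part of this integral over $[t,\tau]$ has variance at most
$(\tau-t)^\alpha/\alpha$. Hence bounded Lipschitz functions of $V(s)$ satisfy
(H2)$_\alpha$ with constant $L_t$.
\end{remark}

Below, $K$ is a generic constant. The symbol $K_t$ is a generic finite
$\cF_t$-measurable variable, which may depend on $t$, $x$, $u$ and the data, but not
on later times or on $\e$.

We recall the standard estimates (see \cite{BDHPS} for the backward one). If
$dX=(AX+f)ds+(CX+g)dW$ and $dy=-(A^\top y+C^\top z+f)ds+z\,dW$ on $[t,T]$, then for
$1<l<\infty$
\begin{equation}\label{std}
\begin{aligned}
\E_t\sup|X|^l&\le K\E_t\Big[|X(t)|^l+\Big(\int_t^T|f|ds\Big)^l+\|g\|_t^l\Big],\\
\E_t\big[\sup|y|^l+\|z\|_t^l\big]&\le K\E_t\Big[|y(T)|^l+\Big(\int_t^T|f|ds\Big)^l\Big].
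\end{aligned}
\end{equation}
They hold on subintervals, at stopping times, and for any other linear part with
bounded coefficients. Unique solvability and the case $l=2$ persist when the linear
part contains $\E_t$.

Let $\|f\|_*^2$ be the supremum over stopping times $\tau$ of the essential bounds of
$\E_\tau\|f\|_\tau^2$. For continuous adapted $U$, progressively measurable $g$ and
integers $k\ge1$, we have the BMO inequalities (see \cite{Kaz,DT})
\begin{gather}
\E_t\int_t^s|f|^2|U|^2dr\le\|f\|_*^2\,\E_t\sup_{[t,s]}|U|^2,\label{carl}\\
\E_t\Big(\int_t^T|f||g|dr\Big)^2\le4\|f\|_*^2\,\E_t\|g\|_t^2,\qquad
\E_t\|f\|_t^{2k}\le k!\,\|f\|_*^{2k}.\label{feff}
\end{gather}
The first follows by stopping when $|U|^2$ exceeds $\lambda$ and integrating in
$\lambda$. The second follows from the first by duality and Doob's inequality. The
third is the energy inequality.

\section{Characterizations of equilibrium controls}

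\subsection{Preparatory lemmas}

We begin with a differentiation lemma. Weaker forms of part (i) are
\cite[Lemma 3.4]{HJZ17} and \cite[Lemma 3.3]{WangMV}. Part (ii) is a conditional
version of a classical fact about integrable functions \cite[Section 2.4]{EG}.

\begin{lemma}\label{diff}
{\rm(i)} If $f\in L^1_\F$, then for a.e.\ $t$ we have $\Av|f-f(t)|\to0$ a.s.

{\rm(ii)} Let $\mu\ge0$ be integrable on $[0,T]\times\Omega$, not necessarily adapted,
and let $0\le\beta<1$. Then for $\cH^\beta$-a.e.\ $t$ we have
$\e^{-\beta}\E_t\int_t^{t+\e}\mu\,ds\to0$ a.s.
\end{lemma}

\begin{proof}
For $\beta=0$, (ii) holds at every $t$ by dominated convergence. Now let
$0<\beta\le1$, and let $\nu$ be a measure on $[0,T]$ with $\nu(I)\le|I|^\beta$ for all
intervals $I$. Extend $\mu$ by zero, and let $M_h$ be the optional projection of
$t\mapsto\int_t^{t+h}\mu\,ds$. The latter process is continuous and dominated by an
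integrable variable, so $M_h$ is right-continuous \cite[VI.47]{DM}. Put
$M^*=\sup_{k\ge0}2^{k\beta}M_{2^{-k}}$. We claim that
\begin{equation}\label{weak}
(\nu\otimes\mathbb P)\{M^*>\lambda\}\le\lambda^{-1}\E\int_0^T\mu\,ds,\qquad\lambda>0 .
\end{equation}

It suffices to treat the set $O=\{\max_{k\le k_0}2^{k\beta}M_{2^{-k}}>\lambda\}$. Put
$\tau_0=h_0=0$, and let $\tau_j$ be the infimum of the times
$t\ge\tau_{j-1}+h_{j-1}$ in $O$. If $\tau_j<\infty$, right-continuity gives an
$\cF_{\tau_j}$-measurable $h_j\in\{1,2^{-1},\dots,2^{-k_0}\}$ with
$M_{h_j}(\tau_j)\ge\lambda h_j^\beta$. The finitely many intervals
$[\tau_j,\tau_j+h_j)$ are disjoint and cover the section of $O$. Hence
\[
\lambda(\nu\otimes\mathbb P)(O)\le\E\sum_{\tau_j<\infty}M_{h_j}(\tau_j)
=\E\sum_{\tau_j<\infty}\int_{\tau_j}^{\tau_j+h_j}\mu\,ds\le\E\int_0^T\mu\,ds ,
\]
which proves \eqref{weak}.

Part (i) is clear for a bounded continuous adapted process $g$, and such processes are
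dense in $L^1_\F$. Take $\beta=1$, $\nu=dt$ and $\mu=|f-g|$. Then
$\limsup\Av|f-f(t)|\le2M^*(t)+\mu(t)$, and \eqref{weak} gives (i) as $g\to f$.

For (ii) with $0<\beta<1$, it is enough to consider $\e=2^{-k}$. The upper limit does
not change if $\mu$ is replaced by $(\mu-c)^+$. Letting $c\to\infty$ in \eqref{weak},
we see that it vanishes $\nu\otimes\mathbb P$-a.e. So the Borel set of times at which
(ii) fails is null for every $\nu$ as above. By Frostman's lemma
\cite[Theorem 8.8]{Mat}, a Borel set of positive $\cH^\beta$ measure carries a nonzero
measure of this kind. This proves (ii).
\end{proof}

Fix $x$ and $u\in L^2_\F$. Let $X^t$ solve \eqref{state} with $\xi=\cX(t)$. Thus
$dX^t=(AX^t+b^t)ds+(CX^t+\sigma^t)dW$, where
\[
b^t=\wt A\E_tX^t+Bu+\wt B\E_tu+b,\qquad \sigma^t=\wt C\E_tX^t+Du+\wt D\E_tu+\sigma .
\]
The adjoint equation on $[t,T]$ is
\begin{equation}\label{adj}
\left\{\begin{aligned}
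dY^t&=-[A^\top Y^t+C^\top Z^t+QX^t+\E_tH^t]ds+Z^tdW,\\
Y^t(T)&=GX^t(T)+\kappa^t(T),\\
H^t&:=\wt A^\top Y^t+\wt C^\top Z^t+\wt Q\E_tX^t,\\
\kappa^t(r)&:=\gamma_1\cX(t)+\gamma_2+\E_t\Big[\wt G\E_tX^t(T)+\int_r^TH^tds\Big].
\end{aligned}\right.
\end{equation}
We collect the $\cF_t$-measurable terms in the column vector
\[
\theta^t(r)=\big(\E_tX^t(r),\ \E_tu(r),\ \kappa^t(r)\big),\qquad r\in[t,T].
\]
By \eqref{std}, $\E[\|\theta^t\|_t^2+\sup|\kappa^t|^2]$ is bounded uniformly in $t$.

Next come three backward equations that do not involve $t$. The first is
\begin{equation}\label{P}
dP=-[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q]ds+\Lambda dW,\qquad P(T)=G .
\end{equation}
By \eqref{std}, $P$ is bounded and $\|\Lambda\|_*<\infty$. With
$N=PB+(C^\top P+\Lambda)D$, the second is
\begin{equation}\label{eta}
d\eta=-[A^\top\eta+C^\top\zeta+Nu+Pb+(C^\top P+\Lambda)\sigma]ds+\zeta dW,
\qquad\eta(T)=0 .
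\end{equation}
Its free term is in $L^{2,1}_\F$ by \eqref{feff}. For the third, define the block row
\[
\Pi=\big(P\wt A+(C^\top P+\Lambda)\wt C,\ \ P\wt B+(C^\top P+\Lambda)\wt D,\ \ A^\top\big),
\]
and for a.e.\ $r$ solve, in the variable $s\in[0,r]$,
\begin{equation}\label{pq}
dp(s,r)=-[A^\top p(s,r)+C^\top q(s,r)]ds+q(s,r)dW(s),\qquad p(r,r)=\Pi(r).
\end{equation}
We take jointly measurable versions and write
\[
p[h](s)=\int_s^Tp(s,r)h(r)dr,\qquad \bar p(s)=\|p(s,\cdot)\|_s ,
\]
and likewise $q[h]$ and $\bar q$. Integrating \eqref{std} in $r$ gives
\begin{equation}\label{pqbound}
\bar p\le K\|\Pi\|_*,\qquad\|\bar q\|_*\le K\|\Pi\|_*<\infty .
\end{equation}
Consequently
\[
\varpi_t(\e):=\E_t\int_t^{t+\e}(1+|\Lambda|^2+\bar q^{\,2})ds
\]
is bounded and, for every $t$, decreases a.s.\ to $0$ as $\e\downarrow0$.

\begin{lemma}\label{rep}
For every $t$, a.e.\ on $[t,T]\times\Omega$,
\[
Y^t=PX^t+\eta+\kappa^t+p[\theta^t],\qquad
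Z^t=\Lambda X^t+P(CX^t+\sigma^t)+\zeta+q[\theta^t].
\]
\end{lemma}

\begin{proof}
Put $y=Y^t-PX^t-\eta-\kappa^t$ and $z=Z^t-\Lambda X^t-P(CX^t+\sigma^t)-\zeta$. By
\eqref{carl}, $z$ is square integrable. It\^o's formula gives
\[
dy=-[A^\top y+C^\top z+\Pi\theta^t]ds+z\,dW,\qquad y(T)=0 .
\]
Work on the event $\{\|\theta^t\|_t\le c\}\in\cF_t$. Multiply the integral form of
\eqref{pq} by $\theta^t(r)$ and integrate over $r\in[s,T]$. By the stochastic Fubini
theorem, $(p[\theta^t],q[\theta^t])$ solves the same equation as $(y,z)$. Use
uniqueness and let $c\to\infty$.
\end{proof}

Define
\[
\Gamma^t=Ru+\wt R\E_tu+\sB^\top Y^t+\sD^\top Z^t\qquad\text{on }[t,T].
\]
The next expansion holds at every $t$. As in the mean-field maximum principle
\cite{BDL,BLM}, it rests on the mean of the first variation being $o(\sqrt\e)$.

\begin{lemma}\label{expand}
For every $t$, the quotient in \eqref{eq} differs from
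\[
\la\Av\Gamma^t,v\ra+\tfrac12\big\la\Av(\sR+\sD^\top P\sD)\,v,v\big\ra
\]
by at most $K|v|^2\varpi_t(\e)^{1/2}$.
\end{lemma}

\begin{proof}
By localization on $\cF_t$ we may take $v$ bounded. Write $\chi=1_{[t,t+\e)}$ and
$\varpi=\varpi_t(\e)$. The increment $X_1$ of the state solves
\[
dX_1=[AX_1+\wt A\E_tX_1+\sB v\chi]ds+[CX_1+\wt C\E_tX_1+\sD v\chi]dW,\qquad X_1(t)=0 .
\]
By It\^o's formula for $\la Y^t,X_1\ra$, the part of the cost increment that is linear
in $v$ equals $\e\la\Av\Gamma^t,v\ra$. Twice the quadratic part is
\begin{multline*}
\mathcal Q=\E_t\Big\{\int_t^T\big[\la QX_1,X_1\ra+\la\wt Q\E_tX_1,\E_tX_1\ra
+\chi\la\sR v,v\ra\big]ds\\
+\la GX_1(T),X_1(T)\ra+\la\wt G\E_tX_1(T),\E_tX_1(T)\ra\Big\}.
\end{multline*}

Let $dX_0=AX_0ds+[CX_0+\sD v\chi]dW$ with $X_0(t)=0$. Then
$\E_t\sup|X_0|^2\le K\e|v|^2$. If $(p_3,q_3)$ is the last block of $(p,q)$, It\^o's
formula for $p_3(\cdot,r)^\top X_0$ gives
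\[
\E_t[A(r)X_0(r)]=\E_t\int_t^r\chi(s)q_3(s,r)^\top\sD(s)v\,ds .
\]
Integrating in $r$ yields
\[
\sup|\E_tX_0|\le K|v|\,\E_t\int_t^{t+\e}\bar q\,ds\le K|v|(\e\varpi)^{1/2}.
\]
The process $X_1-X_0$ solves the linear mean-field equation with free terms
$\wt A\E_tX_0+\sB v\chi$ and $\wt C\E_tX_0$. Since $\e\le\varpi$, it follows that
\[
\E_t\sup|X_1-X_0|^2+\sup|\E_tX_1|^2\le K|v|^2\e\varpi .
\]
Up to an error $K|v|^2\e\varpi^{1/2}$, we may therefore delete the terms with
$\E_tX_1$ from $\mathcal Q$ and replace $X_1$ by $X_0$ in the others. Finally,
\eqref{P} gives
\begin{multline*}
\E_t\Big[\int_t^T\la QX_0,X_0\ra ds+\la GX_0(T),X_0(T)\ra\Big]\\
=\E_t\int_t^{t+\e}\big[\la P\sD v,\sD v\ra+2\la(PC+\Lambda)X_0,\sD v\ra\big]ds .
\end{multline*}
By the Cauchy--Schwarz inequality, the last term contributes at most
$K|v|^2\e\varpi^{1/2}$.
\end{proof}

The following lemma takes the place of \cite[Lemma 3.4]{Wang}. Its main point is that
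one density $\mu$ serves for all initial times.

\begin{lemma}\label{modulus}
There is an integrable $\mu\ge0$ on $[0,T]\times\Omega$ such that, for all
$t\le s<T$,
\begin{equation}\label{mod}
\E_t\big[|X^t(s)-\cX(t)|^2+|\cX(s)-\cX(t)|^2+\|\theta^s-\theta^t\|_s^2\big]
\le K_t\,\E_t\int_t^s\mu\,dr .
\end{equation}
Moreover, for every $t$ there are variables $\omega_t(\e)$, tending a.s.\ to $0$ as
$\e\downarrow0$, such that $\E_t|\kappa^s(s)-\kappa^t(s)|^2\le\omega_t(\e)$ for
$s\in[t,t+\e]$.
\end{lemma}

\begin{proof}
Put $\xi=\cX(t)$ and $\mu_0=1+|u|^2+|\sigma|^2+|b|\int_0^T|b|dr$. The forward equations
and \eqref{std} give
\begin{equation}\label{local}
\E_t\Big[\sup_{[t,s]}\big(|X^t-\xi|^2+|\cX-\xi|^2\big)
+\int_t^s|CX^t+\sigma^t|^2dr\Big]\le K_t\,\E_t\int_t^s\mu_0\,dr .
\end{equation}

\emph{Step 1: reduction to martingale increments.} For $r\in[s,T]$ put
\begin{gather*}
d_1(r)=(\E_s-\E_t)X^t(r),\qquad d_2(r)=(\E_s-\E_t)u(r),\\
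d_3(r)=(\E_s-\E_t)\Big[\wt G\E_tX^t(T)+\int_r^TH^tda\Big],\\
\Delta=|X^t(s)-\xi|^2+|\cX(s)-\xi|^2+|d_1(T)|^2+\|d_1\|_s^2+\|d_2\|_s^2+\|d_3\|_s^2 .
\end{gather*}
On $[s,T]$ write $\delta X=X^s-X^t$, and similarly for the other processes. The first
two blocks of $\delta\theta$ are $\delta\theta_1=\E_s\delta X+d_1$ and
$\delta\theta_2=d_2$. So \eqref{std} gives
\[
\E_s\sup|\delta X|^2+|\delta\theta_1(T)|^2+\|\delta\theta_1\|_s^2\le K\Delta .
\]
The pair $(\delta Y-\delta\kappa,\delta Z)$ solves the backward equation of
\eqref{std} with free term $Q\delta X+A^\top\delta\kappa$ and terminal value
$G\delta X(T)$. Since $\delta\kappa$ is $\cF_s$-measurable,
\[
\E_s\big[\|\delta Y\|_r^2+\|\delta Z\|_r^2\big]\le K\big[\Delta+\|\delta\kappa\|_r^2\big].
\]
On the other hand,
\[
\delta\kappa(r)=\gamma_1(\cX(s)-\xi)
+\E_s\Big[\wt G\delta\theta_1(T)+\int_r^T\delta H\,da\Big]+d_3(r).
\]
Thus $|\delta\kappa(r)|^2\le K[\Delta+|d_3(r)|^2+\|\delta\kappa\|_r^2]$, and Gronwall's
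inequality yields
\begin{equation}\label{step1}
\|\delta\theta\|_s^2\le K\Delta,\qquad|\delta\kappa(s)|^2\le K[\Delta+|d_3(s)|^2].
\end{equation}

\emph{Step 2: linear functionals of $(X^t,\theta^t)$.} If $U$ is a square integrable
$\cF_T$-measurable variable in a separable Hilbert space, martingale representation
gives a density $\mu_U\ge0$ with
\begin{equation}\label{mrt}
\E_t|(\E_s-\E_t)U|^2=\E_t\int_t^s\mu_U\,dr,\qquad\E\int_0^T\mu_U\,dr\le\E|U|^2 .
\end{equation}
Let $f,g,g_0$ be processes that do not depend on $t$, with $\|f\|_*<\infty$,
$g\in L^2_\F$ and $g_0\in L^{2,1}_\F$. Put
\[
F^t=\int_t^T\big[\la f,X^t\ra+\la g,\theta^t\ra+g_0\big]da .
\]
We claim that
\begin{equation}\label{claim}
\E_t|(\E_s-\E_t)F^t|^2\le K_t\,\E_t\int_t^s\hat\mu\,da ,
\end{equation}
where $K_t$ does not depend on $f,g,g_0$, the density $\hat\mu$ does not depend on
$t$, and $\E\int_0^T\hat\mu\,da$ is bounded in terms of the three norms.

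Solve $dy=-(A^\top y+C^\top z+f)da+z\,dW$ with $y(T)=0$. Then
$|y|+\|z\|_*\le K\|f\|_*$. It\^o's formula for $\la y,X^t\ra$ gives
\[
F^t=\la y(t),\xi\ra+\int_t^T\big[\la\hat g,\theta^t\ra+\hat g_0\big]da
+\int_t^T\big[\la z,X^t\ra+\la y,CX^t+\sigma^t\ra\big]dW,
\]
where
\[
\hat g=g+(\wt A^\top y+\wt C^\top z,\ \wt B^\top y+\wt D^\top z,\ 0),\qquad
\hat g_0=g_0+\la y,Bu+b\ra+\la z,Du+\sigma\ra .
\]
These processes do not depend on $t$. We have $\hat g\in L^2_\F$, and
$\hat g_0\in L^{2,1}_\F$ by \eqref{feff}. Because $\theta^t$ and
$\int_0^t\hat g_0da$ are $\cF_t$-measurable, the image of the Lebesgue integral under
$\E_s-\E_t$ is bounded by
\[
\|\theta^t\|_t\,\|(\E_s-\E_t)\hat g\|_0+\Big|(\E_s-\E_t)\int_0^T\hat g_0\,da\Big| .
\]
Formula \eqref{mrt} applies to both terms. For the stochastic integral, use
\eqref{local} together with the following consequence of \eqref{carl}:
\[
\E_t\int_t^s|z|^2|X^t|^2da\le2|\xi|^2\E_t\int_t^s|z|^2da
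+2\|z\|_*^2\,\E_t\sup_{[t,s]}|X^t-\xi|^2 .
\]
This proves \eqref{claim} with
$\hat\mu=\mu_{\hat g}+\mu_{\int_0^T\hat g_0}+|z|^2+\|f\|_*^2\mu_0$.

\emph{Step 3: conclusion.} Formula \eqref{mrt}, with $U=u$ and $U=\wt G$, handles
$d_2$ and the term with $\wt G$ in $d_3$. Next,
\[
d_1(r)=(\E_s-\E_t)\int_t^T1_{[0,r]}(AX^t+b^t)da+\int_t^s(CX^t+\sigma^t)dW .
\]
The first term is covered, row by row, by \eqref{claim}, and the second by
\eqref{local}. By Lemma \ref{rep} and Fubini's theorem, each component of
$\int_r^TH^tda$ also has the form $F^t$. The data $f$, $g_0$, $g$ are, respectively,
$1_{[r,T]}(a)$ times the rows of
\begin{gather*}
\wt A^\top P+\wt C^\top(\Lambda+PC),\qquad
\wt A^\top\eta+\wt C^\top[\zeta+P(Du+\sigma)],\\
\big(\wt Q+\wt C^\top P\wt C,\ \wt C^\top P\wt D,\ \wt A^\top\big)(a)
+\int_r^a\big[\wt A(a')^\top p(a',a)+\wt C(a')^\top q(a',a)\big]da' .
\end{gather*}
In both cases the data are jointly measurable in $(r,a,\omega)$, do not depend on $t$,
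and have norms bounded uniformly in $r$. We may thus integrate the densities
$\hat\mu$ over $r\in[0,T]$. Adding the densities for $d_1(T)$, $u$, $\wt G$, and
$\mu_0$, we obtain an integrable $\mu$ with $\E_t\Delta\le K_t\E_t\int_t^s\mu\,dr$.
Now \eqref{step1} gives \eqref{mod}.

Finally, fix $t$ and put $U=\wt G\E_tX^t(T)+\int_t^TH^tda$. For $s\le t+\e$,
\[
\E_t|d_3(s)|^2\le2\E_t\int_t^{t+\e}\mu_U\,dr+2\e\,\E_t\|H^t\|_t^2 .
\]
With \eqref{step1}, this proves the last assertion.
\end{proof}

Hypothesis (H2)$_\alpha$ enters only through the next lemma. Put
\[
S=\wt R+\sD^\top P\wt D .
\]

\begin{lemma}\label{holder}
Under {\rm(H2)$_\alpha$}, for $0\le t<t+\e\le T$,
\[
\varpi_t(\e)\le K(1+L_t)\e^\alpha,\qquad \Av|S-\E_tS|^2\le K(1+L_t)\e^\alpha .
\]
\end{lemma}

\begin{proof}
Let $\tau=t+\e$. A prime on a coefficient denotes its conditional expectation given
$\cG_{t,\tau}$. Let $\delta(s)=|A(s)-A'(s)|+\cdots$ be the sum of the errors of the
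nine processes in (H2)$_\alpha$, and put
\[
d^2=\E_\tau\big[|G-G'|^2+\|\delta\|_\tau^2\big].
\]
Then $\E_t\delta(s)^2\le KL_t\e^\alpha$ for a.e.\ $s$, and $\E_td^2\le KL_t\e^\alpha$.

Let $\Phi$ solve $d\Phi=A\Phi\,ds+C\Phi\,dW$ with $\Phi(\tau)=I$. Then
$p(\tau,r)=\E_\tau[\Phi(r)^\top\Pi(r)]$ for a.e.\ $r\ge\tau$. On $[\tau,T]$ define
$P',\Lambda',\Pi',\Phi',p'$ from the primed coefficients. They obey the same bounds as
the unprimed objects. Their equations can be solved in the filtration generated by
$\cF_t$ and $W-W(\tau)$, so they are $\cG_{t,\tau}$-measurable. By independence of
increments, $\E_\tau=\E_t$ on such variables. Hence $P'(\tau)$, $p'(\tau,r)$ and
\[
w(r):=\E_\tau\big[|\Phi'(r)|^2(1+|\Lambda'(r)|)^2\big]
\]
are $\cF_t$-measurable. By \eqref{std} and \eqref{feff}, $\int_\tau^Tw\,dr\le K$.

The equation for $P-P'$ has a free term bounded by $K(1+|\Lambda'|)\delta$. The free
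terms in the equation for $\Phi-\Phi'$ are bounded by $\delta|\Phi'|$. So \eqref{std},
\eqref{feff} and H\"older's inequality give
\begin{equation}\label{stab}
\E_\tau\big[\sup|P-P'|^2+\|\Lambda-\Lambda'\|_\tau^2\big]\le Kd^2,\qquad
\E_\tau\sup|\Phi-\Phi'|^{3/2}\le Kd^{3/2}.
\end{equation}
Write $(p-p')(\tau,\cdot)=I_1+I_2$, with $I_1=\E_\tau[(\Phi-\Phi')^\top\Pi]$ and
$I_2=\E_\tau[(\Phi')^\top(\Pi-\Pi')]$. Since $\E_\tau\|\Pi\|_\tau^3\le K$,
\[
\|I_1\|_\tau\le\E_\tau\big[\sup|\Phi-\Phi'|\,\|\Pi\|_\tau\big]\le Kd .
\]
Since $|\Pi-\Pi'|\le K[|P-P'|+|\Lambda-\Lambda'|+(1+|\Lambda'|)\delta]$,
\[
|I_2(r)|^2\le K\E_\tau\big[|P-P'|^2+|\Lambda-\Lambda'|^2\big](r)
+Kw(r)\E_\tau\delta(r)^2 .
\]
Integrate in $r$ and apply $\E_t$, using that $w$ is $\cF_t$-measurable. With
\eqref{stab}, this gives
\begin{equation}\label{attau}
\E_t\big[|P(\tau)-P'(\tau)|^2+\|(p-p')(\tau,\cdot)\|_\tau^2\big]\le KL_t\e^\alpha .
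\end{equation}

We now work on $[t,\tau]$. There $(P-P'(\tau),\Lambda)$ is an adapted solution of a
linear backward equation with bounded free term. Hence
\begin{equation}\label{Ploc}
\E_t\Big[\sup_{[t,\tau]}|P-P'(\tau)|^2+\int_t^\tau|\Lambda|^2ds\Big]
\le K(L_t\e^\alpha+\e^2).
\end{equation}
In the same way, for $r\ge\tau$,
\[
\E_t\int_t^\tau|q(s,r)|^2ds\le K\E_t|(p-p')(\tau,r)|^2+K\e^2|p'(\tau,r)|^2 .
\]
For $t<r<\tau$ we simply use
$\E_t\int_t^r|q(s,r)|^2ds\le K\E_t(1+|\Lambda(r)|^2)$. Integrating these two bounds in
$r$ and using \eqref{attau} and \eqref{Ploc} proves the estimate for $\varpi_t$.

For $s\in[t,\tau]$, the matrix $S'=\wt R'+(\sD')^\top P'(\tau)\wt D'$ is
$\cF_t$-measurable, and $|S-S'|\le K(\delta+|P-P'(\tau)|)$. The second estimate
follows from \eqref{Ploc}.
\end{proof}

\subsection{The case of open-loop equilibrium controls}

By Lemma \ref{modulus}, the adapted process
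$s\mapsto(\theta^s1_{[s,T]},\kappa^s(s))$ is right-continuous in probability. We fix a
progressively measurable version and define
\begin{equation}\label{MN}
\left\{\begin{aligned}
\cM(s)&=[P\cX+\eta](s)+\kappa^s(s)+p[\theta^s](s),\\
\cN(s)&=[\Lambda\cX+P(\sC\cX+\sD u+\sigma)+\zeta](s)+q[\theta^s](s),\\
\Gamma&=\sR u+\sB^\top\cM+\sD^\top\cN .
\end{aligned}\right.
\end{equation}
These processes are in $L^1_\F$ by the Cauchy--Schwarz inequality. For $s\ge t$ put
\begin{equation}\label{rho}
\rho^t(s)=S(s)[\E_tu(s)-u(s)]
+\sD(s)^\top\big\{\Lambda(s)[X^t(s)-\cX(s)]+q[\theta^t-\theta^s](s)\big\}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{main}
Suppose {\rm(H1)} holds, and let $x\in\R^n$ and $u\in L^2_\F$.

{\rm(i)} The control $u$ is in equilibrium at a.e.\ $t\in[0,T)$ if and only if
\begin{align}
\sR+\sD^\top P\sD&\ge0\qquad\text{a.e., a.s.},\label{second}\\
\sR u+\sB^\top\cM+\sD^\top\cN&=0\qquad\text{a.e., a.s.}\label{first}
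\end{align}

{\rm(ii)} If \eqref{second} and \eqref{first} hold, then $u$ is in equilibrium at a
given time $t$ if and only if
\begin{equation}\label{third}
\lim_{\e\downarrow0}\Av\rho^t=0\qquad\text{a.s.}
\end{equation}
Hence $u$ is an open-loop equilibrium control if and only if \eqref{second} and
\eqref{first} hold, and \eqref{third} holds at every $t\in[0,T)$.

{\rm(iii)} If {\rm(H2)$_\alpha$} also holds, then \eqref{third} is true at
$\cH^{1-\alpha}$-a.e.\ $t$. In particular, under {\rm(H2)$_1$}, $u$ is an open-loop
equilibrium control if and only if \eqref{second} and \eqref{first} hold.
\end{theorem}

\begin{proof}
By Lemma \ref{rep} and \eqref{MN}, for a.e.\ $s>t$,
\begin{align*}
\Gamma^t-\Gamma-\rho^t
={}&\sB^\top\big\{P(X^t-\cX)+\kappa^t(s)-\kappa^s(s)+p[\theta^t-\theta^s]\big\}\\
&+\sD^\top P\big\{C(X^t-\cX)+\wt C(\E_tX^t-\cX)\big\}.
\end{align*}
Since $P$ and $\bar p$ are bounded, Lemma \ref{modulus} shows that
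\begin{equation}\label{every}
\Av(\Gamma^t-\Gamma-\rho^t)\to0\quad\text{a.s., for every }t .
\end{equation}
Denote the two summands of \eqref{rho} by $\rho_1^t$ and $\rho_2^t$. Note that
$\E_t\rho_1^t=-\E_t[(S-\E_tS)u]$. The Cauchy--Schwarz inequality and \eqref{mod} give
\begin{equation}\label{rhobound}
\begin{aligned}
|\Av\rho_1^t|^2&\le\frac1\e\,\Av|S-\E_tS|^2\cdot\E_t\int_t^{t+\e}|u|^2ds,\\
|\Av\rho_2^t|^2&\le\frac{K_t}\e\,\varpi_t(\e)\cdot\E_t\int_t^{t+\e}\mu\,ds .
\end{aligned}
\end{equation}
We also have $|\Av\rho_1^t|\le K\Av|u-u(t)|$. By Lemma \ref{diff}(i), for a.e.\ $t$
this tends to zero and $\varpi_t(\e)/\e$ has a finite limit a.s. So \eqref{third}
holds at a.e.\ $t$ under (H1) alone.

Suppose $u$ is in equilibrium at $t$. Apply Lemma \ref{expand} with $v=\pm e_i/k$,
where $e_i$ are the unit vectors. As $\sR+\sD^\top P\sD$ is bounded, we get
$\limsup|\Av\Gamma^t|\le K/k$ for every $k$. Therefore, a.s.,
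\begin{equation}\label{nec}
\Av\Gamma^t\to0,\qquad
\liminf_{\e\downarrow0}\la\Av(\sR+\sD^\top P\sD)\,v,v\ra\ge0
\quad\text{for all }v\in\mathbb Q^m .
\end{equation}
If this holds at a.e.\ $t$, then \eqref{every} and \eqref{third} give $\Av\Gamma\to0$
at a.e.\ $t$. Lemma \ref{diff}(i) now yields \eqref{second} and \eqref{first}.

Conversely, assume \eqref{second} and \eqref{first}. By Lemma \ref{expand} and
\eqref{nec}, $u$ is in equilibrium at $t$ exactly when $\Av\Gamma^t\to0$ a.s. By
\eqref{every}, this is \eqref{third}. This proves (i) and (ii).

Under (H2)$_\alpha$, Lemma \ref{holder} and \eqref{rhobound} give
\[
|\Av\rho^t|^2\le K_t\,\e^{-(1-\alpha)}\,\E_t\int_t^{t+\e}(|u|^2+\mu)ds .
\]
Lemma \ref{diff}(ii) with $\beta=1-\alpha$ proves (iii).
\end{proof}

\begin{remark}
For deterministic matrix coefficients, $\Lambda=0$, $q=0$, and $-P$ is the function
$\widehat P_1$ of \cite{Wang}. Then \eqref{second} and \eqref{first} are Wang's
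second-order and first-order conditions, and we recover \cite[Theorem 3.1]{Wang}. If
instead $A$ is deterministic and $\wt A,\wt B,\wt C,\wt D,\wt R$ vanish, then
$X^t=\cX$, $S=0$ and $q=0$. So $\rho^t=0$, and part (ii) contains
\cite[Theorem 3.5]{HJZ17}, for one Brownian motion.
\end{remark}

We next show that part (iii) cannot be improved.

\begin{theorem}\label{sharp}
Let $0<\alpha<1$, $n=m=1$, $D=R=G=1$ and $\wt R=1+\tanh V$, with $V$ as in \eqref{RL}.
Let all other data except $\sigma$ vanish. Then {\rm(H2)$_\alpha$} holds and the cost
is uniformly convex. For every $E\subset[0,T)$ with $\cH^{1-\alpha}(E)=0$, there is
$\sigma\in L^2_\F$ with the following property. For each $x$, exactly one control
satisfies \eqref{second} and \eqref{first}, and for this control and $v=1$ the lower
limit in \eqref{eq} is $-\infty$ a.s.\ at every $t\in E$. In particular, there is no
open-loop equilibrium control if $E\ne\emptyset$.
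\end{theorem}

\begin{proof}
The first assertion follows from Remark \ref{examples}(c) and $\wt R>0$. Here $P=1$,
while $\Lambda,\eta,\zeta,\Pi$ vanish. So \eqref{second} holds, and \eqref{first}
reads $(2+\wt R)u+\sigma=0$. We construct $u\in L^2_\F$ and then define $\sigma$ by
this equation. Since $S=\wt R$, Lemma \ref{expand} and \eqref{every} reduce the claim
to
\begin{equation}\label{goal}
\limsup_{\e\downarrow0}\frac1\e\int_t^{t+\e}
\mathrm{Cov}\big(\tanh V(s),u(s)\,\big|\,\cF_t\big)ds=+\infty
\quad\text{a.s.},\qquad t\in E .
\end{equation}

For each $j\ge1$, cover $E$ by a family $\mathcal I_j$ of half-open dyadic intervals
with $\sum_{I\in\mathcal I_j}|I|^{1-\alpha}\le8^{-j}$. To an interval $I$ of length $h$
associate the dyadic square
\[
U_I=(I+h)\times(I+3h).
\]
Its points $(r,s)$ satisfy $h<s-r<3h$, and its centre satisfies $s-r=2h$. So no such
square lies in a larger one, and distinct intervals give disjoint squares. Put
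\[
k_j=\sum_{I\in\mathcal I_j}|I|^{-(1+\alpha)/2}1_{U_I},\qquad
k=\sum_{j\ge1}2^jk_j,\qquad u(s)=\int_0^sk(r,s)dW(r).
\]
Then $\iint k_j^2\le8^{-j}$. Hence $k$ is square integrable and $u\in L^2_\F$.

Given $\cF_t$, the pair $(V(s),u(s))$ is Gaussian. Gaussian integration by parts shows
that the covariance in \eqref{goal} equals
\[
\E_t[\tanh'V(s)]\int_t^s(s-r)^{(\alpha-1)/2}k(r,s)dr .
\]
The process $V$ has continuous paths, so the first factor is at least
$c_t:=\E_t\inf_{[0,T]}\tanh'V>0$. Let $t\in E$, choose $I\in\mathcal I_j$ containing
$t$, and put $h=|I|$ and $\e=4h$. Then $\e\to0$ as $j\to\infty$, and
$U_I\subset\{t<r<s<t+\e\}$. Since $k\ge0$, for large $j$ the average in \eqref{goal} is
at least
\[
\frac{c_t}{4h}\,h^2\,(3h)^{(\alpha-1)/2}\,2^jh^{-(1+\alpha)/2}\ge2^{j-3}c_t .
\]
This proves \eqref{goal}.
\end{proof}

Thus, for $0<\alpha<1$, a set can lie within the exceptional times of a problem
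satisfying (H1) and (H2)$_\alpha$ if and only if it is $\cH^{1-\alpha}$-null. Such a
set can be dense and can have Hausdorff dimension $1-\alpha$.

Exceptional times also occur when $b=\sigma=0$ and all coefficients with a tilde
vanish. The next example shows that \cite[Theorem 3.5]{HJZ17} needs some restriction
on a random $A$.

\begin{example}\label{exA}
Let $T=2$, $n=m=1$ and $x=D=R=\gamma_1=1$, and let all other data except $A$ vanish.
On $[0,1]$ put
\[
U(s)=\tfrac12\int_0^sr^{-3/8}dW(r),\qquad c(s)=\tfrac12e^{s^{1/4}/2},\qquad
M=1+c\sin U .
\]
Then $U(s)$ has variance $s^{1/4}$, and $M$ is bounded and bounded away from zero. Also
$dM=\bar u\,dW$ with $\bar u=\frac12s^{-3/8}c\cos U$. Put $z=-\bar u/M$, and extend
$\bar u$ and $z$ by zero to $(1,2]$. The variable
\[
\int_0^1z\,dW=-\log M(1)-\frac12\int_0^1z^2ds
\]
is bounded. For a large constant $c_0$, the process
$A=1_{(1,2]}\log(c_0+\int_0^1z\,dW)$ is therefore bounded and adapted.

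For any control, $Y^t(s)=\cX(t)\,\E_s\exp\int_s^2A\,dr$ and $Z^t=\cX(t)z$, so that
$\Gamma=u+z\cX$. Hence \eqref{first} forces $\cX=M$ on $[0,1]$ and $u=\bar u$. Then
$\Gamma^0=\bar u(1-1/M)$ on $[0,1]$. By the symmetry of the law of $U(s)$,
\[
\E\Gamma^0(s)=-\tfrac12s^{-3/8}c^3\,\E\frac{\cos U\sin^2U}{1-c^2\sin^2U}
\sim-\tfrac1{16}s^{-1/8}\qquad(s\downarrow0).
\]
So \eqref{nec} fails at $t=0$. The control $\bar u$ satisfies \eqref{second} and
\eqref{first}, but there is no open-loop equilibrium control for $x=1$.
\end{example}

\subsection{The case of closed-loop representations}

Fix an admissible $\Theta$, and put $\sA_\Theta=\sA+\sB\Theta$ and
$\sC_\Theta=\sC+\sD\Theta$. Linear equations with these coefficients are uniquely
solvable and satisfy \eqref{std} with $l=2$. Indeed, the usual proofs apply with the
weights $\exp(\pm K\int_0^s(1+|\Theta|^2)dr)$, which are bounded above and away from
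zero (cf.\ \cite{EH}). In particular, $w\mapsto u=\Theta\cX+w$ is a bijection of
$L^2_\F$ for each $x$. Consider
\begin{equation}\label{Sigma}
\left\{\begin{aligned}
d\Sigma&=-\big[\Sigma\sA_\Theta+A^\top\Sigma+(C^\top\Sigma+\Upsilon)\sC_\Theta
+C^\top\Upsilon+N\Theta\big]ds+\Upsilon dW,\\
d\psi&=-\big[A^\top\psi+C^\top\lambda+Nw+Pb+(C^\top P+\Lambda)\sigma\\
&\qquad\ +\Sigma(\sB w+b)+(C^\top\Sigma+\Upsilon)(\sD w+\sigma)\big]ds+\lambda dW,\\
\Sigma(T)&=0,\qquad\psi(T)=0 .
\end{aligned}\right.
\end{equation}
By \eqref{std} and \eqref{feff}, $\Sigma$ is bounded, $\|\Upsilon\|_*<\infty$, and the
second equation is uniquely solvable.

When $u=\Theta\cX+w$, the vector $\theta^t$ is computed from $\cX(t)$ by solving
\eqref{diag}, \eqref{state} and \eqref{adj} in turn on $[t,T]$. These equations are
linear over $\cF_t$-measurable scalars. Hence
\[
\theta^t=\Xi^t\cX(t)+\vartheta^t_w .
\]
Here the $i$th column of $\Xi^t$ is obtained from the initial value $e_i$ at time $t$,
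with $w,b,\sigma,\gamma_2$ set to zero. The vector $\vartheta^t_w$ is obtained from the
initial value $0$ and the given data. For a function $h$ with continuous last block
$h_3$, write
\[
\cT_th=\sB(t)^\top\{h_3(t)+p[h](t)\}+\sD(t)^\top q[h](t).
\]
Finally define, at time $t$,
\begin{align*}
\sK&=\sR+\sD^\top(P+\Sigma)\sD,\\
\sL&=\sB^\top(P+\Sigma)+\sD^\top[(P+\Sigma)\sC+\Lambda+\Upsilon]+\cT_t\Xi^t,\\
\ell_w&=\sB^\top\psi+\sD^\top[\lambda+(P+\Sigma)\sigma]+\cT_t\vartheta^t_w .
\end{align*}
None of these depends on $x$. The next result is the counterpart of
\cite[Theorem 3.2]{Wang}, and its last step follows the argument given there.

\begin{theorem}\label{closed}
Suppose {\rm(H1)} and {\rm(H2)$_1$} hold. Let $\Theta$ be admissible and
$\varphi\in L^2_\F$. Then $(\Theta,\varphi)$ is a closed-loop representation if and
only if \eqref{second} holds and
\begin{equation}\label{ric}
\sK\Theta+\sL=0,\qquad\sK\varphi+\ell_\varphi=0\qquad\text{a.e., a.s.}
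\end{equation}
\end{theorem}

\begin{proof}
Let $u=\Theta\cX+w$. By It\^o's formula and uniqueness for \eqref{eta},
\[
\eta=\Sigma\cX+\psi,\qquad\zeta=\Upsilon\cX+\Sigma(\sC\cX+\sD u+\sigma)+\lambda .
\]
Substitution in \eqref{MN} gives
\begin{equation}\label{Gclosed}
\Gamma=(\sK\Theta+\sL)\cX+\sK w+\ell_w .
\end{equation}
Take $w=\varphi$. Sufficiency follows from Theorem \ref{main}(iii). For necessity, that
theorem gives \eqref{second} and $\Gamma=0$ for every $x$. Subtracting the cases
$x=e_i$ and $x=0$ yields $(\sK\Theta+\sL)\Psi=0$, where
$d\Psi=\sA_\Theta\Psi ds+\sC_\Theta\Psi dW$ and $\Psi(0)=I$. Since $\Psi$ is
invertible, \eqref{ric} follows.
\end{proof}

\begin{remark}
If $\sK$ is invertible, inserting $\Theta=-\sK^{-1}\sL$ in \eqref{Sigma} and in the
equations for $\Xi^t$ gives a system of Riccati type. It is nonlocal in time, because
$\cT_t\Xi^t$ involves the whole future mean of the state and the control.
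\end{remark}

\section{Uniqueness of open-loop equilibrium controls}

We give two applications. The first extends \cite[Theorem 4.1]{Wang}. There the matrix
coefficients and $\Theta$ are deterministic, so $L_t=0$ and $\Upsilon=0$.

\begin{theorem}\label{unique}
Suppose {\rm(H1)} holds, and {\rm(H2)$_1$} holds with $L_t$ equal to one constant for
all $t$. Let $(\Theta,\varphi)$ be a closed-loop representation for which $\Upsilon$ is
bounded and $\sK$ has a bounded inverse. Then, for every $x$, the control
$\Theta\cX+\varphi$ is the only open-loop equilibrium control.
\end{theorem}

\begin{proof}
By Lemma \ref{holder}, $\varpi_t(\e)\le K\e$. So $\Lambda$ and $\bar q$ are bounded, by
Lemma \ref{diff}(i). Write another equilibrium control as
$u'=\Theta\cX'+\varphi+w$, where $\cX'$ is its state and $w\in L^2_\F$. By
\eqref{first}, \eqref{ric} and \eqref{Gclosed}, we have $\sK w+\ell_w=0$, where
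$\ell_w$ is now computed with $b,\sigma,\gamma_2$ set to zero.

The free term in the equation for $\psi$ is then bounded by $K|w|$, and
$\E|\cT_s\vartheta^s_w|^2\le K\E\|w\|_s^2$. Suppose $w=0$ a.e.\ on $[t_1,T]$, as is the
case for $t_1=T$. Then \eqref{std} gives, for $t<t_1$,
\[
\E\int_t^{t_1}|w|^2ds
\le K\E\int_t^{t_1}\big(|\psi|^2+|\lambda|^2+|\cT_s\vartheta_w^s|^2\big)ds
\le K(t_1-t)\,\E\int_t^{t_1}|w|^2ds .
\]
The constant does not depend on $t$ or $t_1$. After finitely many steps we obtain
$w=0$.
\end{proof}

The second application has hypotheses on the data only, and allows any horizon.

\begin{theorem}\label{exist}
Suppose {\rm(H1)} holds, $Q\ge0$, $G\ge0$ and $R\ge\delta I$ with $\delta>0$. There is
$\iota_0>0$, depending only on $T,\delta,n,m$ and the bounds of $A,B,C,D,Q,R,G$, with
the following property. If $\gamma_1$ and all coefficients with a tilde are bounded by
$\iota_0$, then for each $x$ exactly one control is in equilibrium at a.e.\ time. If
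{\rm(H2)$_1$} also holds, it is the unique open-loop equilibrium control.
\end{theorem}

\begin{proof}
Let $\iota\le1$ bound $\gamma_1$ and the coefficients with a tilde. Put
\[
U=\|u\|_0+\|\sigma\|_0+\int_0^T|b|ds+|\gamma_2|,\qquad
M(t)=|\cX(t)|+(\E_tU^{3/2})^{2/3}.
\]
The process $M$ is continuous, and $\E\sup M^2\le K(|x|^2+\E U^2)$ by Doob's
inequality. Apply \eqref{std} with $l=3/2$ to $X^t$, noting that
$\|\E_tu\|_t\le\E_tU$. This gives
\[
|\E_tX^t(r)|^2\le K\Big[M(t)^2+\int_t^r|\E_tX^t|^2ds\Big].
\]
By Gronwall's inequality and \eqref{std} again,
$(\E_t\sup|X^t|^{3/2})^{2/3}\le KM(t)$. The backward estimate with $l=3/2$ for
$(Y^t-\kappa^t,Z^t)$ then gives $|\kappa^t(r)|^2\le K[M(t)^2+\|\kappa^t\|_r^2]$. Hence
\[
\|\theta^t\|_t+\sup|\kappa^t|+\E_t[\|Y^t\|_t+\|Z^t\|_t]\le KM(t).
\]
By \eqref{carl} and \eqref{pqbound}, it follows that $\Gamma\in L^2_\F$, and that
$\Gamma=\mathbb Au+\Gamma_0$. Here $\Gamma_0\in L^2_\F$ does not depend on $u$, and
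$\mathbb A$ is the bounded linear operator obtained by setting $x,b,\sigma,\gamma_2$
to zero.

Let $\mathbb A_0$ be this operator when $\gamma_1$ and the coefficients with a tilde
are replaced by zero. Then $\mathbb A_0u=Ru+B^\top Y^0+D^\top Z^0$, and It\^o's formula
gives
\[
\E\int_0^T\la\mathbb A_0u,u\ra ds=2J(u;0,0)\ge\delta\,\E\|u\|_0^2 .
\]
We compare the two operators in \eqref{MN}. The processes $P,\Lambda,\eta,\zeta$ are
the same for both. The difference of the two states $\cX$ has mean square supremum at
most $K\iota^2\E\|u\|_0^2$. As $\gamma_2=0$, \eqref{adj} gives
$\sup|\kappa^t|\le K\iota M(t)$. The first two blocks of $\Pi$ have
$\|\cdot\|_*$-norm at most $K\iota$, and \eqref{pqbound} holds block by block. So
\eqref{carl} gives $\|\mathbb A-\mathbb A_0\|\le K\iota$.

For small $\iota$, the Lax--Milgram theorem shows that \eqref{first} has exactly one
solution. Also $P\ge0$ because $Q,G\ge0$, so \eqref{second} holds for
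$\iota\le\delta$. Theorem \ref{main} completes the proof.
\end{proof}

\section{Concluding remarks}

With bounded random coefficients, equilibrium at almost every time and equilibrium at
every time are different properties. The two pointwise conditions describe the former.
They describe the latter under (H2)$_1$, and no hypothesis (H2)$_\alpha$ with
$\alpha<1$ is enough for that. Two questions are not settled here. One is the
solvability of \eqref{first} with random coefficients beyond the smallness condition
of Theorem \ref{exist}. The other is whether the boundedness of $\Upsilon$ in Theorem
\ref{unique} can be dropped.

\end{document}
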